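# Sparse solutions of random linear systems – the best possible i.i.d. statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic computed the exact probability that $\ell_1$ minimization misses a given $k$-sparse solution of $m$ Gaussian equations in $n$ unknowns, and asked for statistics that behave substantially differently. We determine how much can be gained by changing the law of the i.i.d. entries when $k$ and $n/k$ are both large. The law may depend on the dimensions and need not have any moments. For the positive $\ell_1$, every law requires $(1-o(1))\kappa^{-1}k\log(n/k)$ equations, where
$$\kappa=\sup_{c>0}\Big(e^{-c}+\mathbb E\,N_c\log\frac{N_c}{c}\Big)\approx1.168,\qquad N_c\sim\mathrm{Poisson}(c).$$
Explicit laws, depending on $k$, come arbitrarily close to this bound. The Gaussian constant $2$ can therefore be lowered to $1/\kappa\approx0.856$ and no further. For the standard $\ell_1$ and solutions with balanced signs, no law improves on the constant $2$.

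**Index Terms: linear systems of equations; sparse solutions; $\ell_1$ minimization; non-Gaussian statistics; lower bounds.**

## 1 Introduction

Let $A$ be a real $m\times n$ matrix with columns $a_1,\dots,a_n$. Let $\tilde x\in\mathbb R^n$ be a fixed vector with exactly $k$ nonzero entries, and put
$$y=A\tilde x.\tag{1}$$
The *standard* $\ell_1$ tries to find $\tilde x$ by solving
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y.\tag{2}$$
If $\tilde x$ is known to be nonnegative, one solves instead the *positive* $\ell_1$,
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\ x\ge0.\tag{3}$$
A program fails if $\tilde x$ is not its unique solution. The entries of $A$ will be i.i.d. with a law $\mu$, so we may take the support of $\tilde x$ to be $\{1,\dots,k\}$.

For Gaussian $\mu$, the phase transitions of both programs are known from the work of Donoho and Tanner and of Stojnic [2, 3, 4]. For large $n/k$ they occur at $m\approx2k\log(n/k)$. Stojnic [1] later gave the failure probabilities exactly for finite $k,m,n$. That paper ends with the challenge of treating other statistics, especially ones whose results differ substantially from the Gaussian ones.

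The Gaussian transition persists for independent entries under moment conditions [5, 6] and, for random supports and signs, for many deterministic matrices [7]. Spiky entries can make (2) worse [8]. Matrices with 0/1 entries permit robust nonnegative recovery [9]. Lower bounds of order $k\log(n/k)$ hold for arbitrary matrices if one asks for recovery of all signed sparse vectors [10] or for stability [11]. These bounds do not cover our question. Indeed, with dependent entries, $2k+1$ equations suffice for (3) whatever $n$ is [12].

We find the best constant over all laws $\mu$ as $k$ and $n/k$ grow. It is $1/\kappa$ for (3) (Theorem 2), and it is $2$ for (2) with balanced signs (Theorem 4). Both theorems are inequalities for finite $k,m,n$, with unspecified constants. We do not obtain exact formulas of the kind given in [1].

The governing quantity is the mean of a Cramér transform. It appears in the volume thresholds for random polytopes found by Dyer, Füredi and McDiarmid [13] and by Gatzouras and Giannopoulos [14]. Brazitikos and Chasapis [15] bound it sharply for log-concave laws. Our lower bound shares with [13, 14] the use of tilting to estimate the mass of a half-space. Here the half-space passes through $k$ sample points, and the estimate must be uniform over all laws. Other borrowed tools are credited where they are used.

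Section 2 develops the arguments for the positive $\ell_1$. Section 3 gives the changes needed for the standard $\ell_1$. Logarithms are natural, and $L=m/k$ throughout.

## 2 Positive $\ell_1$

Write $p^+_{err}(k,m,n;\mu)$ for the probability that (3) fails. We recall the optimality conditions. The first is immediate, and the second is strict complementarity in linear programming.

**Theorem 1** (Optimality conditions; see [1, 16]). *Let $\tilde x\ge0$ have support $\{1,\dots,k\}$. If (3) fails, there is a unit vector $w$ with*
$$Aw=0,\qquad w_i\ge0\ \ (i>k),\qquad \textstyle\sum_{i=1}^nw_i\le0.\tag{4}$$
*If (3) does not fail, there is $\lambda\in\mathbb R^m$ with*
$$\lambda^Ta_i=1\ \ (i\le k),\qquad\lambda^Ta_i<1\ \ (i>k).\tag{5}$$

For a real random variable $X$ put
$$\Lambda_X(t)=\log\mathbb Ee^{tX},\qquad I_X(x)=\sup_t\,(tx-\Lambda_X(t)),\qquad J(X)=\mathbb E\,I_X(X).$$
Let $I_X^\pm$ be the supremum restricted to $\pm t\ge0$. If $X$ is a sum of $\ell$ independent copies of $\xi$, then $I_X(x)=\ell I_\xi(x/\ell)$. We use three elementary facts.

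**(F1)** Chernoff's bound gives $P(I_X^\pm(X)>u)\le e^{-u}$. Hence $P(I_X(X)>u)\le2e^{-u}$, $J(X)\le2$ and $\mathbb EI_X(X)^2\le4$.

**(F2)** Suppose that $X$ is bounded above and $I_X^+(x)<\infty$. Then there is a nondecreasing function $\rho\ge0$ of $X$ with $\mathbb E\rho=1$, $\mathbb E\rho X\ge x$ and $\mathbb E\rho\log\rho=I_X^+(x)$. Take $\rho=1$ if $x\le\mathbb EX$, condition on $X=x$ if $x=\operatorname{ess\,sup}X$, and use an exponential tilt otherwise.

**(F3)** $J$ is invariant under invertible affine maps. If $G$ is an independent standard normal, then $J(X)\le\liminf_{\sigma\to0}J(X+\sigma G)$. This follows from Fatou's lemma and the bound $I_{X+\sigma G}(X+\sigma G)\ge t(X+\sigma G)-\Lambda_X(t)-\sigma^2t^2/2$, valid for every $t$.

We first maximize $J$ over long i.i.d. sums. We then show that a large $J$ gives a good matrix, and that no i.i.d. matrix does better.

### 2.1 A scalar extremal problem

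Let $\kappa_\ell$ be the supremum of $J(\xi_1+\dots+\xi_\ell)$ over bounded i.i.d. summands. Let $\kappa^{sym}_\ell$ be the same supremum over symmetric summands. For $c>0$ put
$$h(y)=y\log(y/c)-y+c,\qquad \Phi(c)=e^{-c}+\mathbb Eh(N_c).$$
Then $\kappa=\sup_c\Phi(c)$, and
$$\Phi(c)=e^{-c}-c\log c+e^{-c}\sum_{j\ge2}\frac{c^j\log j}{(j-1)!}.$$
This series gives the following rounded values.

| $c$ | 0.10 | 0.20 | 0.22 | 0.25 | 0.30 |
|---|---|---|---|---|---|
| $\Phi(c)$ | 1.1419 | 1.1672 | 1.1677 | 1.1666 | 1.1607 |

In particular $\kappa>1.167$. The second differences of $j\log j$ are at most $2\log2$, so $\Phi''(c)\le e^{-c}-1/c+2\log2<0$ on $(0,0.45]$. Thus $\Phi$ is concave there, and it decreases on $[0.3,0.45]$.

#### 2.1.1 Laws that approach $\kappa$

Let $\Gamma_\nu$ be a gamma variable of shape $\nu$ and scale one, independent of $N_c$. For $X=N_c+\tau\Gamma_\nu$ and $t<1/\tau$,
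$$\Lambda_X(t)=c(e^t-1)-\nu\log(1-\tau t).$$
In the definition of $I_X(X)$, choose $t=\log(N_c/c)$ when $N_c\ge1$, and $t=-\nu/(\tau\Gamma_\nu)$ when $N_c=0$. This gives
$$\liminf_{\tau\to0}I_X(X)\ge h(N_c)+\mathbf 1_{N_c=0}\big(\nu\log(\nu/\Gamma_\nu)-\nu\big).$$
Since $\mathbb E\log\Gamma_\nu=\mathbb E\log\Gamma_{\nu+1}-1/\nu$, the mean of the last bracket tends to $1$ as $\nu\to0$. Fatou's lemma and (F3) now give, for every $c>0$,
$$\sup_{\nu,\tau,\sigma>0}J(N_c+\tau\Gamma_\nu+\sigma G)\ge\Phi(c).\tag{6}$$

#### 2.1.2 Comparison with two-point laws

We use an interpolation argument of Markov–Krein type [17]. For $\theta>0$, let $\mathcal F_\theta$ consist of the $C^3$ functions $f$ of at most exponential growth for which $-e^{\theta y}f'''(y)$ is nonnegative and nondecreasing. This class is translation invariant, and $\mathcal F_s\subset\mathcal F_\theta$ for $s\le\theta$.

Suppose that $\xi$ has all exponential moments. Let $B$ take values in $\{0,z\}$, where $z>0$, and have the same first two moments as $\xi$. Suppose also that $\mathbb Ee^{-\theta\xi}\le\mathbb Ee^{-\theta B}$. We claim that, for independent copies,
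$$\mathbb Ef(\xi_1+\dots+\xi_\ell)\le\mathbb Ef(B_1+\dots+B_\ell)\qquad(f\in\mathcal F_\theta).\tag{7}$$

By replacing one summand at a time, we may assume $\ell=1$. A nonzero function of the form $H(y)=\text{quadratic}+\gamma e^{-\theta y}$ has at most three zeros, counted with multiplicity. Hence there is an $H$ of this form for which $D=H-f$ has double zeros at $0$ and $z$.

By Rolle's theorem, $D''$ has zeros $y_-<y_+$ in $(0,z)$, and $D'''$ vanishes between them. The function $e^{\theta y}D'''=-e^{\theta y}f'''-\gamma\theta^3$ is nondecreasing. It follows that $\gamma\ge0$, that $D$ is convex on $(-\infty,y_-]$ and on $[y_+,\infty)$, and that $D$ is concave on $[y_-,y_+]$. The double zeros give $D\ge0$ on the outer intervals, and concavity gives it on the middle one. Thus
$$\mathbb Ef(\xi)\le\mathbb EH(\xi)\le\mathbb EH(B)=\mathbb Ef(B).$$

#### 2.1.3 Handling $\kappa_\ell$

We prove
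$$\limsup_{\ell\to\infty}\kappa_\ell\le\kappa.\tag{8}$$
By (F3), we may add a small independent Gaussian to each summand and normalize the sum $X$ to mean $0$ and variance $1$. Then $I_X$ is finite and smooth on $\mathbb R$, and $I_X(x)\sim x^2/2$ at $0$. All error terms below are uniform in the law.

If $I_X(x)\le x^2$ for $|x|\le\sqrt3$, then $\min(I_X(x),3)\le x^2$ everywhere. In that case (F1) gives $J(X)\le1+2e^{-3}<1.1$.

Otherwise, let $b\in(0,\sqrt3]$ be the least positive value of $|x|$ with $I_X(x)=x^2$. After reflecting $X$, we may assume that $I_X(-b)=b^2$. Put $c=b^2$ and $Y=c+bX$. Then $Y$ has mean $c$ and variance $c$, and
$$I_Y(0)=c,\qquad I_Y(y)\le(y-c)^2/c\quad(0\le y\le c).$$
Consequently
$$\theta:=-I_Y'(0)\ge2,\qquad\mathbb Ee^{-\theta Y}=e^{-c}.\tag{9}$$

The variable $Y$ is a sum of $\ell$ i.i.d. terms of mean and variance $c/\ell$. Let $B=1+c/\ell$ with probability $c/(\ell+c)$, and $B=0$ otherwise. It has the same mean and variance, and $\mathbb Ee^{-\theta B}\ge(1+c/\ell)^{-1}\ge e^{-c/\ell}$. So (7) applies to $Y$.

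Take $f(y)=-e^{ty}$ with $t\ge0$ in (7), and use $e^{tz}-1\ge z(e^t-1)$ for $z\ge1$. We get $\mathbb Ee^{tY}\ge(1+\frac c\ell(e^t-1))^\ell$. Hence, for $c\le y\le\ell$,
$$I_Y(y)\le y\log\frac yc+(\ell-y)\log\frac{\ell-y}{\ell-c}\le h(y)+\frac{(y-c)^2}{\ell-c}.$$
By (F1), Cauchy–Schwarz and Chebyshev, the event $Y>\ell$ contributes at most $2\sqrt c/(\ell-c)$ to $J(Y)$. Also by (F1), $\mathbb E(I_Y^-(Y)-c)_+\le e^{-c}$. Altogether,
$$J(X)\le e^{-c}+\mathbb E\psi(Y)+O(1/\ell),\qquad
\psi(y)=\begin{cases}c,&y\le0,\\ (y-c)^2/c,&0\le y\le c,\\ h(y),&y\ge c.\end{cases}\tag{10}$$
It remains to bound $\mathbb E\psi(Y)$.

**The ranges $c\le0.1$ and $c\ge0.45$.** For $c\le w\le e^2c$ put
$$q_w(y)=c+(\log(w/c)-2)y+y^2/w.$$
Then $q_w\ge\psi$, for the following reasons.

- For $y\le0$, use $\log(w/c)\le2$.
- On $[0,c]$, the difference is at least $y(\log(w/c)-1+c/w)\ge0$.
- For $y\ge c$, the difference is $y(y/w-1-\log(y/w))\ge0$.

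For $c\le0.1$, take $w=e^2c$. This gives
$$e^{-c}+\mathbb E\psi(Y)\le e^{-c}+c+(1+c)e^{-2}<1.154.$$

For $0.45\le c\le3$, take $w=1+c$, which gives the bound $e^{-c}+c\log(1+1/c)$. Since $\log(1+1/c)\le(c+c^2)^{-1/2}$, the derivative of this bound is at most $1/\omega(c)-e^{-c}$, where $\omega(c)=(1+c)(c+\sqrt{c+c^2})$. The function $\log\omega(c)-c$ is concave, and it is positive at $0.45$ and at $3$. So the bound is decreasing, and its value at $0.45$ is below $1.165$.

**The range $0.1\le c\le0.45$.** Here we need a majorant that loses nothing against the Poisson law. Put
$$R_s(u)=\sum_{j\ge3}\frac{s^{j-3}u^j}{j!},\qquad\Delta_s=\tfrac12-R_s(1).$$
The function $\Delta_s$ decreases for $s>0$ and vanishes at some $s_0\in(3,3.4)$. Suppose that
$$2\le s\le\min\{\theta,\ s_0,\ 1+2\log(1/c)\}.\tag{11}$$
The quadratic Taylor polynomial of $h$ at $1$ is $P_2(y)=c-\frac12+(\log\frac1c-1)y+\frac12y^2$. Define
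$$F(y)=\begin{cases}P_2(y)+R_s(1-y),&y\le1,\\ h(y),&y\ge1,\end{cases}\qquad f(y)=F(y)+\Delta_se^{-sy}.$$
The function $F$ is $C^3$. Moreover, $-e^{sy}F'''(y)$ equals $e^s$ for $y\le1$ and $e^{sy}/y^2$ for $y\ge1$. Since $s\ge2$, we have $F\in\mathcal F_s\subset\mathcal F_\theta$. The function $f$ is convex, has $f'''\le0$, and satisfies
$$f(0)=c,\qquad f'(0)=\log(1/c)-(3+s)/2\in[-2,0].$$

We check that $f\ge\psi$. For $y\le0$ this follows from convexity, and for $y\ge1$ it is clear. For $y=1-u\in[0,1]$ we have $h(y)=P_2(y)+\sum_{j\ge3}u^j/(j(j-1))$. So $f-h=\sum_jd_ju^j$, where $d_j\ge0$ for $j\le3$ and
$$j!\,d_j=(s^{-3}+\Delta_se^{-s})s^j-(j-2)!\qquad(j\ge3).$$
The sequence $s^j/(j-2)!$ is unimodal and tends to zero. Hence the $d_j$ are nonnegative up to some index $j_0$ and negative afterwards. Their sum is $f(0)-h(0)=0$, so $f-h\ge u^{j_0}\sum_jd_j=0$ on $[0,1]$.

Finally, $(f(y)-(y-c)^2/c)/y$ is concave on $[0,c]$, because its numerator vanishes at $0$ and has a concave derivative. Its endpoint values are $f'(0)+2\ge0$ and $f(c)/c\ge0$. This completes the check.

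The sum $B_1+\dots+B_\ell$ converges in law to $N_c$ and has bounded second moment. The parameters $c,s$ range over a compact set, and $F(y)=O(y\log y)$ as $y\to\infty$. Thus (7) gives, uniformly,
$$\mathbb EF(Y)\le\mathbb EF(N_c)+o(1)=\mathbb Eh(N_c)-\Delta_se^{-c}+o(1).$$
With (10), we obtain
$$J(X)\le\Phi(c)+\Delta_s\big(\mathbb Ee^{-sY}-e^{-c}\big)+o(1).\tag{12}$$

If $c\le0.3$, take $s=\min(\theta,s_0)$. This satisfies (11) because $1+2\log(1/0.3)>3.4$. The middle term of (12) vanishes, either by (9) or because $\Delta_{s_0}=0$. So $J(X)\le\Phi(c)+o(1)$.

If $c>0.3$, take $s=\min(\theta,5/2)$, which also satisfies (11). For $s=\theta$ the middle term again vanishes. For $s=5/2$, apply (7) to $e^{-sy}$ to get $\mathbb Ee^{-sY}\le e^{-c}+ce^{-s}+o(1)$. Since $\Delta_{5/2}<0.145$, in both cases
$$J(X)\le\Phi(0.3)+0.0054+o(1)\le1.1663+o(1).$$

This proves (8). The argument also applies to the variables in (6), since they are infinitely divisible and, by Fatou's lemma, truncating their summands loses nothing in the limit. Hence the supremum defining $\kappa$ is attained in $[0.1,0.3]$. Concavity and the table then give $\kappa\approx1.168$.

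#### 2.1.4 Handling $\kappa_\ell^{sym}$

Let the summands be symmetric with variance $1/\ell$. Jensen's inequality gives $\mathbb Ee^{t\xi}=\mathbb E\cosh(t\xi)\ge\cosh(t/\sqrt\ell)$. So, for $|x|\le\sqrt\ell$,
$$I_X(x)\le\ell\sum_{j\ge1}\frac{(x^2/\ell)^j}{2j(2j-1)}\le\frac{x^2}2\Big(1+\frac{x^2}\ell\Big).$$
Splitting at $|X|=\ell^{1/4}$ and using (F1), we find
$$\kappa^{sym}_\ell\le\tfrac12+3\ell^{-1/4}.\tag{13}$$

### 2.2 Matrices that approach the bound

Fix $c,\nu,\tau,\sigma>0$. Let $\mu_k$ be the law of
$$N_{c/k}+\tau\,\Gamma_{\nu/k}+\frac{\sigma}{\sqrt k}\,G-\frac{c+\tau\nu}k,\tag{14}$$
with independent terms. A sum of $k$ such entries has the law of $X=N_c+\tau\Gamma_\nu+\sigma G-c-\tau\nu$. Fix $\epsilon>0$ and assume
$$m\ge(1+\epsilon)\,k\log(n/k)/J(X).\tag{15}$$
We show that $p^+_{err}(k,m,n;\mu_k)\le C/k$ whenever $n\ge Ck$. In this subsection, constants depend only on $\epsilon,c,\nu,\tau,\sigma$. Note that a large $n/k$ forces a large $L$.

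#### 2.2.1 An approximate certificate

We use an inexact dual certificate, in the spirit of Gross [18]. The derivative $\Lambda_X'$ maps $(-\infty,1/\tau)$ bijectively onto $\mathbb R$. Let $\phi=(\Lambda_X')^{-1}$ on $[-M,M]$ and $\phi=0$ elsewhere. Put
$$b=\mathbb E\,\phi(X)X>0,\qquad\Theta=\mathbb E\Lambda_X(\phi(X)).$$
Then $b-\Theta=\mathbb E[I_X(X);|X|\le M]$. Choose $M$ and $\eta>0$ so that $b-\Theta-2\eta\ge J(X)/(1+\epsilon)$. Define
$$\lambda_j=\phi\Big(\sum_{i\le k}A_{ji}\Big),\qquad v=A^T\lambda.$$

By exchangeability, $(v_i-bL)_{i\le k}$ is the sum of the $m$ centered i.i.d. vectors $r_j=(\lambda_jA_{ji}-b/k)_{i\le k}$. The second and fourth moments of $\mu_k$ are $O(1/k)$, so $\mathbb E\|r_j\|_2^4\le C$. The covariance $\Sigma$ of $r_j$ has one eigenvalue $\operatorname{Var}(\phi(X)X)/k$, and its other eigenvalues are all equal. Hence $\operatorname{tr}\Sigma^2\le C/k$.

It follows that $\|\sum_jr_j\|_2^2$ has mean at most $Cm$ and variance at most $Cm+2m^2\operatorname{tr}\Sigma^2\le Cm^2/k$. So, except with probability $C/k$,
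$$\sum_{i\le k}(v_i-bL)^2\le Cm.\tag{16}$$

Except with probability $C/m$, we have $k^{-1}\sum_j\Lambda_X(\lambda_j)\le(\Theta+\eta)L$. Conditionally on such a $\lambda$, the $v_i$ with $i>k$ are independent, and by (15)
$$\mathbb Ee^{v_i-(b-\eta)L}\le e^{-(b-\Theta-2\eta)L}\le k/n.$$
Now use $x_+^2\le e^x$, $x_+^4\le24e^x$ and Chebyshev's inequality. Except with probability $C/k$,
$$\sum_{i>k}\big(v_i-(b-\eta)L\big)_+^2\le2k.\tag{17}$$

If a unit vector $w$ satisfies (4), then (16) and (17) give
$$0=v^Tw\le bL\sum_{i=1}^nw_i-\eta L\sum_{i>k}w_i+C\sqrt m.$$
Hence, for a constant $C_1$, the vector $w$ lies in the deterministic set
$$\mathcal T=\Big\{w:\ \|w\|_2=1,\ \ w_i\ge0\ (i>k),\ \ \sum_{i>k}w_i\le C_1\sqrt{k/L}\Big\}.$$

#### 2.2.2 Handling the set $\mathcal T$

We use Mendelson's small-ball inequality in the form of [19, Proposition 5.1]. Let $\varphi_1,\dots,\varphi_m$ be i.i.d. vectors, let $\varepsilon_j$ be independent random signs, and let $u,t>0$. With probability at least $1-e^{-t^2/2}$,
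$$\inf_{w\in\mathcal T}\Big(\sum_j(\varphi_j^Tw)^2\Big)^{1/2}\ge u\sqrt m\inf_{w\in\mathcal T}P(|\varphi_1^Tw|\ge2u)-2W-ut,$$
where $W=\mathbb E\sup_{w\in\mathcal T}m^{-1/2}\sum_j\varepsilon_j\varphi_j^Tw$.

Apply this to the rows of $\sqrt kA$, with $u=\sigma/4$ and $t=\sqrt m/4$. Because of the Gaussian term in (14), $\varphi_1^Tw$ has a density bounded by $1/(\sigma\sqrt{2\pi})$. The probability on the right is therefore at least $1/2$.

To bound $W$, put $H_i=\sum_j\varepsilon_jA_{ji}$. Then $\mathbb EH_i^2\le CL$, and $\mathbb Ee^{t_0H_i}\le e^{CL}$ for $t_0=1/(2\tau)$. Since $n/k\le e^{2L}$, there is a constant $C_2$ with $n\,\mathbb E(H_i-C_2L)_+^2\le Ck$. Therefore
$$\sqrt L\,W\le\sqrt{CkL}+C_2L\cdot C_1\sqrt{k/L}+\sqrt{Ck},$$
so $W\le C\sqrt k$. For large $L$, the kernel of $A$ thus misses $\mathcal T$ with probability at least $1-e^{-m/32}$. By Theorem 1, this proves the claim made after (15).

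### 2.3 A lower bound for every law

Now let $\mu$ be arbitrary, and let $a$ be a new column independent of $A$. We show that, with high probability, every $\lambda$ satisfying the equalities in (5) leaves substantial mass in $\{\lambda^Ta\ge1\}$.

Cramér's theorem does not give this. The law may have heavy tails, and $\lambda$ may weight the rows on unrelated scales. We therefore start with an inequality that needs no regularity.

#### 2.3.1 A tail inequality

Let $V_1,\dots,V_m$ be independent and uniform on $(0,1)$, and let $\xi_j=g_j(V_j)$. Let $\rho_j$ be probability densities on $(0,1)$ with finite entropies $D_j=\int\rho_j\log\rho_j$. Let $o_j,b_j\in\mathbb R$, $s\ge0$, $q\in(0,1)$ and $r\ge1$. Assume the following.

- **(A)** $P(\xi_j\ge o_j)\ge q$ for every $j$, and $\sum_jP(\xi_j\ge o_j+s)\ge q$.
- **(B)** $b_j\le o_j+2s/3$ and $b_j\le\int\rho_j\min(g_j,o_j+s)$ for every $j$.
- **(C)** $\rho_j\le r$ for all $j$ in a set $\mathcal R$.

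Put $D=\sum_{j\in\mathcal R}D_j$, $D'=\sum_{j\notin\mathcal R}D_j$ and
$$T=D+\sqrt{52(2+\log r)D}+52(D'+1).$$
We claim that, for every integer $R\ge1$,
$$P\Big(\sum_j\xi_j\ge\sum_jb_j\Big)\ge\frac qR\Big(\frac{e^{-T}}{26}-q^R\Big).\tag{18}$$

Let $d=\max_j(o_j+s-b_j)$, which is at least $s/3$. If $d\ge2s$, a maximizing index has $o_j-b_j\ge d/2$. Otherwise every index has $o_j+s-b_j\ge s/3\ge d/6$. In both cases (A) provides events
$$\mathcal A_j\subset\{\xi_j\ge b_j+d/6\},\qquad\sum_jP(\mathcal A_j)=q,$$
with $\mathcal A_j$ depending only on $V_j$. Put $\mathcal B_j=\{\sum_{l\ne j}(\xi_l-b_l)\ge-d/6\}$.

Let $P_\rho$ be the product measure under which $V_l$ has density $\rho_l$. Under $P_\rho$, the variables $(o_l+s-\xi_l)_+$ are independent and nonnegative, with means at most $o_l+s-b_l\le d$. Feige's inequality [20, Theorem 1] says that a sum of independent nonnegative variables with means at most $d$ exceeds its mean by at most $d/6$ with probability at least $1/13$. Hence $P_\rho(\mathcal B_j)\ge1/13$.

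We transfer this bound to $P$. For $0\le\rho\le r$,
$$\rho\log^2\rho\le(2+\log r)(\rho\log\rho-\rho+1).$$
For $\rho=e^{-x}\le1$ this follows from $e^x\ge1+x+x^2/2$. For $\rho=e^x\ge1$ it follows from $(2+x)e^{-x}\ge2-x$. So, under $P_\rho$, the sum of $\log\rho_l(V_l)$ over $l\in\mathcal R\setminus\{j\}$ has mean at most $D$ and variance at most $(2+\log r)D$. The positive part of the sum over the remaining $l\ne j$ has mean at most $D'+1$, because $x\log x\ge-1$.

Chebyshev's and Markov's inequalities now give $\sum_{l\ne j}\log\rho_l(V_l)\le T$ outside a set of $P_\rho$-measure $2/52$. Therefore $P(\mathcal B_j)\ge e^{-T}/26$.

Let $\mathcal H$ be the event in (18), and let $M=\sum_j\mathbf 1_{\mathcal A_j}$. The events $\mathcal A_j$ and $\mathcal B_j$ are independent, and their intersection lies in $\mathcal H$. Thus
$$\frac{qe^{-T}}{26}\le\mathbb E[M;\mathcal H]\le R\,P(\mathcal H)+\sum_jP(\mathcal A_j)\,P\Big(\sum_{l\ne j}\mathbf 1_{\mathcal A_l}\ge R\Big)\le R\,P(\mathcal H)+q^{R+1}.$$
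This is (18).

#### 2.3.2 Discarding a few columns

Fix $\delta\in(0,1/10)$, and assume that $k$ and $L$ exceed a number depending only on $\delta$. From now on $C$ depends only on $\delta$, and $C_0$ denotes absolute constants. Put $q=L^{-3}$.

With Section 3 in mind, we work with a fixed set $S\subset\{1,\dots,k\}$ of size $k_0\ge k/3$. We consider all $\lambda$ with $\lambda^Ta_i=1$ for $i\in S$. The exceptional events below involve only the first $k$ columns and do not depend on $\lambda$.

Write $A_{ji}=Q(U_{ji})$, where $Q$ is the quantile function of $\mu$ and the $U_{ji}$ are independent uniform variables. Give each row one of two *orientations*:

- if $\lambda_j>0$, put $V_{ji}=1-U_{ji}$ and $g(v)=Q(1-v)$;
- if $\lambda_j\le0$, put $V_{ji}=U_{ji}$ and $g(v)=-Q(v)$.

Then $g_j=|\lambda_j|g$ is nonincreasing, and $\lambda_jA_{ji}=g_j(V_{ji})$. The variable $\lambda^Ta$ has the law of $\sum_j\xi_j$ from Section 2.3.1.

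Let $v_j$ be the minimum of $1/2$ and the $\lceil k_0/2\rceil$-th smallest of the $V_{ji}$, $i\in S$. Except with probability $2m(4q)^{k_0/2}\le C/k$, we have $v_j\ge q$ for all rows and both orientations. Put $o_j=g_j(v_j)$. Let $s\ge0$ be the least number for which
$$\sum_jp_j\le q,\qquad\text{where } p_j=P(\xi_j>o_j+s).$$
Condition (A) holds. Its first part follows from $v_j\ge q$. Its second part follows from the first if $s=0$, and from minimality if $s>0$.

We next count the entries with $i\in S$ and $\lambda_jA_{ji}>o_j+s$. Each of them has $V_{ji}\le p_j$. Let $W_j$ be the largest $l\ge0$ such that, in one of the two orientations, at least $l$ of the $V_{ji}$, $i\in S$, are at most $l/(L^2k_0)$. Then
$$\#\{i\in S:V_{ji}\le p_j\}\le W_j+L^2k_0p_j.$$
For $l\ge1$,
$$P(W_j=l)\le2\binom{k_0}l\Big(\frac l{L^2k_0}\Big)^l\le2\Big(\frac e{L^2}\Big)^l.$$
So $\sum_jW_j$ has mean and variance at most $C_0k/L$. It is at most $\delta k_0/2$ except with probability $C/k$. The number of entries being counted is then at most $\delta k_0/2+k_0/L\le\delta k_0$.

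We can therefore keep a set $K\subset S$ of exactly $\ell=\lceil(1-\delta)k_0\rceil$ columns such that
$$\lambda_jA_{ji}\le o_j+s\qquad(i\in K,\ j\le m).\tag{19}$$
In each row, at least $k_0/2-\delta k_0\ge\ell/3$ of the kept entries satisfy $\lambda_jA_{ji}\le o_j$. With $\bar A_j=\ell^{-1}\sum_{i\in K}A_{ji}$, it follows that
$$\lambda_j\bar A_j\le o_j+2s/3,\qquad\sum_j\lambda_j\bar A_j=1.\tag{20}$$
The set $K$ depends on $\lambda$. The probability estimates that follow are made for a fixed $K$, and we then take a union bound over all $K$.

#### 2.3.3 Handling an arbitrary row

Every row has a density that satisfies (B) with $b_j=\lambda_j\bar A_j$ and whose entropy is typically of order $1/\ell$.

To construct it, fix an orientation and let $u=\min_{i\in K}V_{ji}$. Given $u$, the other $\ell-1$ values are independent and uniform on $(u,1)$. Let $x$ be the average of $g$ over them. Let $e_j=I^+_{g(V)}(x)$, where $V$ is uniform on $(u,1)$.

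Let $\rho_j$ spread mass $1/\ell$ evenly over $(0,u)$. Let it distribute the remaining mass over $(u,1)$ according to the density given by (F2) for $x$. Then $\int\rho_j\min(g_j,g_j(u))\ge\lambda_j\bar A_j$, so (19) and (20) give (B). Direct computation gives
$$\ell D_j\le\Big(\log\frac1{\ell u}\Big)_++\ell\log\frac1{1-u}+(\ell-1)e_j.$$
Each of the three terms exceeds $t$ with probability at most $e^{-t}$; for the third this is (F1). Let $Y_j$ be the larger value of the right side over the two orientations. Then $Y_j$ depends only on $(U_{ji})_{i\in K}$, and
$$\ell D_j\le Y_j,\qquad P(Y_j>t)\le6e^{-t/3}.\tag{21}$$

#### 2.3.4 Handling a regular row

For most rows we need a density with nearly the least possible entropy. Put $\gamma=\delta/\ell$, and let $\zeta=Q(U)$ with $U$ uniform on $(\gamma,1-\gamma)$. This variable is bounded. Suppose that $p_j<\gamma$ and that a number $z_j$ satisfies
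$$Z_j:=\ell I_\zeta(z_j)\le1/\delta.$$
We construct a density that satisfies (B) with $b_j=\lambda_jz_j$, and for which
$$\ell D_j\le Z_j+3\delta,\qquad\rho_j\le r:=5+\delta^{-2}.\tag{22}$$

By (F2), there is a nonincreasing density on $(\gamma,1-\gamma)$ under which $g_j$ has mean at least $b_j$. Its entropy is at most $Z_j/\ell-\log(1-2\gamma)\le(Z_j+3\delta)/\ell$. Remove its mass from $(\gamma,2\gamma)$, spread that mass evenly over $(0,\gamma)$, and call the result $\rho_j$. By Jensen's inequality, the entropy does not increase.

The maximum $r_j$ of $\rho_j$ is attained throughout $(0,\gamma)$. Therefore
$$D_j=\int(\rho_j\log\rho_j-\rho_j+1)\ge\gamma(r_j\log r_j-r_j+1)\ge\gamma(r_j-2),$$
which proves (22).

Since $p_j<\gamma$, we have $g_j(\gamma)\le o_j+s$. Hence $\int\rho_j\min(g_j,o_j+s)\ge b_j$. For large $\ell$, Pinsker's inequality shows that $\rho_j$ gives mass at least $1/3$ to $[1/2,1)$, where $g_j\le o_j$. The same integral is therefore at most $o_j+2s/3$. This proves (B).

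#### 2.3.5 Combining the rows

Call row $j$ *inner* if $U_{ji}\in(\gamma,1-\gamma)$ for all $i\in K$. This has probability at least $1-2\delta$. For inner rows take $z_j=\bar A_j$, and for the other rows put $Z_j=0$. Given that a row is inner, its kept entries are independent copies of $\zeta$. So
$$\mathbb EZ_j\le\kappa_\ell,\qquad P(Z_j>t)\le2e^{-t}.\tag{23}$$

For fixed $K$ the rows are independent, and the tail bounds in (21) and (23) do not depend on $\mu$. By Bernstein's inequality, there is $c_\delta>0$ such that the following hold except with probability $3e^{-c_\delta m}$:

- $\sum_jZ_j\le(\kappa_\ell+\delta)m$;
- $\sum_j(Y_j-\delta^{-1/2})_+\le C_0\delta m$;
- at most $5\delta m$ rows are not inner or have $Z_j>1/\delta$.

There are at most $2^k$ sets $K$, and $m=Lk$ with $L$ large. So these three statements hold for all $K$ at once, except with probability $C/k$.

Let $\mathcal R$ be the set of *regular* rows: those that are inner and have $Z_j\le1/\delta$ and $p_j<\gamma$. At most $q/\gamma\le\delta m$ rows have $p_j\ge\gamma$, so at most $6\delta m$ rows are not regular. Use Section 2.3.4 on $\mathcal R$ and Section 2.3.3 on the other rows. Then $\sum_jb_j=1$ by (20), and
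$$\ell D\le(\kappa_\ell+4\delta)m,\qquad\ell D'\le C_0\sqrt\delta\,m.$$

Apply (18) with $R=\lceil L\rceil$. Since $T\le C_0L$, the term $q^R\le e^{-3L\log L}$ is negligible. We obtain
$$P(\lambda^Ta\ge1)\ge\exp\big(-\kappa_\ell\,m/\ell-C_0\sqrt\delta\,L\big),\tag{24}$$
where the probability is over $a$ alone.

Now take $S=\{1,\dots,k\}$ and fix $\epsilon\in(0,1)$. Adding rows cannot cause failure, so it is enough to consider
$$m=\lfloor(1-\epsilon)\kappa^{-1}k\log(n/k)\rfloor.$$
Choose $\delta$ small in terms of $\epsilon$, and let $k$ and $n/k$ be large. By (8) and (24), except with probability $C/k$, every $\lambda$ satisfying the equalities in (5) has
$$P(\lambda^Ta\ge1)\ge e^{-(1+\epsilon/2)\kappa L}\ge p:=(k/n)^{1-\epsilon/2}.\tag{25}$$

Closed half-spaces of $\mathbb R^m$ have VC dimension $m+1$. The $\varepsilon$-net theorem [21] says that $N\ge\max(m+1,8/p)$ i.i.d. points meet every closed half-space of mass at least $p$, except with probability
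$$2\Big(\frac{2eN}{m+1}\Big)^{m+1}2^{-pN/2}.\tag{26}$$
Apply it to $a_{k+1},\dots,a_n$. The middle factor is at most $\exp(C_0k\log^2(n/k))$, while $pN\ge\frac k2(n/k)^{\epsilon/2}$. So (26) is at most $e^{-k}$ for large $n/k$. Outside the exceptional events, no $\lambda$ satisfies (5), and (3) fails.

If $\mu$ is symmetric, so is $\zeta$. We may then replace $\kappa_\ell$ by $\kappa^{sym}_\ell$ and, by (13), replace $\kappa$ by $1/2$.

Together with (6) and Section 2.2, this proves the following theorem. Bounded values of $k$ are absorbed by enlarging $C$.

**Theorem 2** (Positive $\ell_1$ – the best i.i.d. statistics). *For every $\epsilon\in(0,1)$ there are constants $C,c,\nu,\tau,\sigma>0$, depending only on $\epsilon$, such that the following hold for all $k\ge1$ and $n\ge Ck$.*

*(a) For every probability law $\mu$ on $\mathbb R$,*
$$m\le\frac{1-\epsilon}\kappa\,k\log\frac nk\quad\Longrightarrow\quad p^+_{err}(k,m,n;\mu)\ge1-\frac Ck.$$

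*(b) For the law $\mu_k$ in (14),*
$$m\ge\frac{1+\epsilon}\kappa\,k\log\frac nk\quad\Longrightarrow\quad p^+_{err}(k,m,n;\mu_k)\le\frac Ck.$$

*(c) For every symmetric law $\mu$, the conclusion of (a) holds whenever $m\le2(1-\epsilon)k\log(n/k)$.*

### 2.4 Asymptotics

Theorem 2 covers the linear regime. For $\beta\in(0,1)$, let $\alpha^+_*(\beta)$ be the infimum of those $\alpha$ for which some sequence of laws $\mu^{(n)}$ has
$$p^+_{err}(\lceil\beta n\rceil,\lceil\alpha n\rceil,n;\mu^{(n)})\to0.$$
Then
$$\alpha^+_*(\beta)=(1+o(1))\,\kappa^{-1}\beta\log(1/\beta)\qquad(\beta\to0).$$
The Gaussian transition lies at $(2+o(1))\beta\log(1/\beta)$ [3]. So i.i.d. entries improve on it for every sufficiently small fixed $\beta$, and the best factor of improvement tends to $2\kappa\approx2.34$. This does not conflict with universality [5, 6], because after standardization $\mu_k$ has a fourth moment of order $k$.

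### 2.5 Face counting and projection survival

Stojnic [1] also considers the case where $\sum_i\tilde x_i$ is known. Success then means that $\tilde x$ is the only nonnegative solution of $Ax=y$ with that sum. Equivalently, the corresponding face of the standard simplex survives projection by $A$.

Theorem 2 holds without change for this problem. Part (b) carries over because success of (3) implies survival. For (a) and (c), strict complementarity gives (5) with $1$ replaced by some real number, and Section 2.3 never uses the value of that number.

## 3 Standard $\ell_1$

Let $\tilde x$ have *balanced signs*: its numbers of positive and negative entries differ by at most one. Write $p_{err}(k,m,n;\mu)$ for the probability that (2) fails. Strict complementarity, applied after splitting $x$ into positive and negative parts, gives the following condition.

**Theorem 3** (Optimality condition; see [16]). *If $\tilde x$ has support $\{1,\dots,k\}$ and is the unique solution of (2), there is $\lambda\in\mathbb R^m$ with*
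$$\lambda^Ta_i=\operatorname{sign}\tilde x_i\ \ (i\le k),\qquad|\lambda^Ta_i|<1\ \ (i>k).\tag{27}$$

The law $\mu$ is again arbitrary. The symmetry needed for (13) will come from the signs of $\tilde x$.

### 3.1 Handling the two signs

Fix a set $S^+$ of $k_0=\lfloor k/2\rfloor$ positive positions and a set $S^-$ of $k_0$ negative positions. Let $\lambda$ satisfy the equalities in (27). Apply Section 2.3.2 to $(\lambda,S^+)$ and to $(-\lambda,S^-)$. This gives sets $K^\pm$ of size $\ell$, probabilities $p_j^\pm$, and averages $\bar A_j^\pm$ with
$$\sum_j\lambda_j(\bar A_j^+-\bar A_j^-)=2.\tag{28}$$

Let $\zeta'$ be an independent copy of $\zeta$. Since $\Lambda_{\zeta-\zeta'}(t)=\Lambda_\zeta(t)+\Lambda_\zeta(-t)$ and both terms are finite everywhere, convex duality gives
$$I_{\zeta-\zeta'}(x)=\min\{I_\zeta(z^+)+I_\zeta(z^-):\ z^+-z^-=x\}.\tag{29}$$
When this minimum is finite, the minimizer is unique, because $I_\zeta$ is strictly convex on its domain. Replacing $x$ by $-x$ exchanges $z^+$ and $z^-$.

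Call a row inner if it is inner for both $K^+$ and $K^-$. For such a row, let $z_j^\pm$ be the minimizer in (29) at $x=\bar A_j^+-\bar A_j^-$, and put $Z_j^\pm=\ell I_\zeta(z_j^\pm)$. For the other rows put $Z_j^\pm=0$.

Fix $K^\pm$ and condition on the row being inner. Then $x$ is an average of $\ell$ independent copies of the symmetric variable $\zeta-\zeta'$. So $Z_j^+$ and $Z_j^-$ have the same law, and
$$\mathbb EZ_j^\pm\le\tfrac12\kappa^{sym}_\ell,\qquad P(Z_j^++Z_j^->t)\le2e^{-t}.\tag{30}$$

### 3.2 Combining the rows

Call a row regular if it is inner, $Z_j^++Z_j^-\le1/\delta$, and both $p_j^\pm<\gamma$. In every other row, set $z_j^\pm=\bar A_j^\pm$. Put $b_j^\pm=\pm\lambda_jz_j^\pm$.

Every row has $z_j^+-z_j^-=\bar A_j^+-\bar A_j^-$. So (28) gives $\sum_jb_j^++\sum_jb_j^-=2$, and one of these two sums is at least $1$.

For each sign, Section 2.3.4 supplies the densities for the regular rows, and Section 2.3.3 supplies the rest. There are at most $2^k$ pairs $(K^+,K^-)$. The concentration argument of Section 2.3.5 therefore applies with (30) in place of (23). Except with probability $C/k$, for all $\lambda$ there are at most $9\delta m$ rows that are not regular, and for both signs
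$$\ell D\le\big(\tfrac12\kappa^{sym}_\ell+4\delta\big)m,\qquad\ell D'\le C_0\sqrt\delta\,m.$$

Apply (18) to a sign whose sum is at least $1$. By (13) and $m/\ell\le(2+C_0\delta)L$, one of the half-spaces $\{\lambda^Ta\ge1\}$ and $\{\lambda^Ta\le-1\}$ has mass at least
$$\exp\big(-(\tfrac12+C_0\sqrt\delta)L\big).$$
For $m=\lfloor2(1-\epsilon)k\log(n/k)\rfloor$ and small $\delta$, this is at least $(k/n)^{1-\epsilon/2}$. By (26), except with probability $e^{-k}$, every half-space of that mass contains a column $a_i$ with $i>k$. This rules out (27).

The matching Gaussian bound is known. For Gaussian entries, the failure probability is at most $e^{-t^2/2}$ when $\sqrt{m-1}>\sqrt{2k\log(n/k)+2k}+t$; see [22] and [19, Proposition 3.3 and (4.2)]. Taking $t=\sqrt k$ gives part (b) below.

**Theorem 4** (Standard $\ell_1$ – Gaussian statistics give the best constant). *For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that the following hold for all $k\ge1$, all $n\ge Ck$, and every fixed $\tilde x$ with $k$ nonzero entries and balanced signs.*

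*(a) For every probability law $\mu$ on $\mathbb R$, if $m\le2(1-\epsilon)k\log(n/k)$, then $p_{err}(k,m,n;\mu)\ge1-C/k$.*

*(b) (Known, [22].) If $m\ge2(1+\epsilon)k\log(n/k)$, then $p_{err}(k,m,n;\mathcal N(0,1))\le C/k$.*

### 3.3 Asymptotics

Define $\alpha_*(\beta)$ as in Section 2.4, with $p_{err}$ in place of $p^+_{err}$. Theorem 4 gives
$$\alpha_*(\beta)=(2+o(1))\,\beta\log(1/\beta)\qquad(\beta\to0).$$
In particular, an i.i.d. ensemble that must work for each fixed sign pattern cannot improve on the Gaussian one to first order.

## 4 Conclusion

For large $k$ and $n/k$, we determined how far the Gaussian performance in [1] can be improved by changing the law of the i.i.d. entries. The positive $\ell_1$ can save a factor approaching $2\kappa\approx2.34$ in the number of equations, and no more. Any first-order saving requires an asymmetric law. The standard $\ell_1$ with balanced signs admits no first-order saving.

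We did not estimate $C(\epsilon)$, so the theorems give no numerical prediction at the small sizes simulated in [1]. They also leave open the best law for bounded $k$, and the curves $\alpha_*^+(\beta)$ and $\alpha_*(\beta)$ away from $\beta=0$.

## References

[1] M. Stojnic. Random linear systems with sparse solutions – finite dimensions. arXiv:1612.06344.

[2] D. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. *Proc. Natl. Acad. Sci. USA* 102, 2005.

[3] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22, 2009.

[4] M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.

[5] M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* 25, 2015.

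[6] S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7, 2018.

[7] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.

[8] G. Lecué and S. Mendelson. Necessary moment conditions for exact reconstruction via basis pursuit. arXiv:1404.3116.

[9] R. Kueng and P. Jung. Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements. arXiv:1603.07997.

[10] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26, 2010.

[11] K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. arXiv:1106.0365.

[12] D. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* 102, 2005.

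[13] M. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms* 3, 1992.

[14] D. Gatzouras and A. Giannopoulos. Threshold for the volume spanned by random points with independent coordinates. *Israel J. Math.* 169, 2009.

[15] S. Brazitikos and G. Chasapis. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. arXiv:2405.07253.

[16] A. Goldman and A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[17] S. Karlin and W. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[18] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

[19] J. Tropp. Convex recovery of a structured signal from independent random linear measurements. arXiv:1405.1102.

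[20] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35, 2006.

[21] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[22] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.
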